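# TWO-SIDED BOUNDS ON THE FACE DEFICIT OF RANDOMLY PROJECTED SIMPLICES AND CROSS-POLYTOPES, ACCURATE TO FOUR MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be the standard simplex or cross-polytope in $\mathbb R^N$, and let $A$ be an $n\times N$ standard Gaussian matrix. Donoho and Tanner bounded the expected number, and the expected fraction, of faces of $Q$ lost under $A$. Their bounds are exponentials multiplied by polynomials in $N$ of degree five or six. We prove that, for all integers $1\le k\le n<N$, the expected fraction $p$ of lost faces with $k$ vertices satisfies
$$\bar\Phi(r(n+4))\le p\le \bar\Phi(r(n-3)).$$
Here $\bar\Phi$ is the Normal tail, and $r$ is the signed square root of twice the Donoho–Tanner exponent, taken to be $-\infty$ or $+\infty$ outside $(k,N)$.

Consequently, for every $k$, $N$ and $\epsilon$, an explicit equation gives, to within four, the number of Gaussian measurements at which $\ell_1$ minimization recovers a fixed $k$-sparse vector with probability $1-\epsilon$. The same accuracy holds for the number at which the expected count of lost faces drops to $\epsilon$. We also prove the lower bounds $1/2$ and $1/4$ on the rate exponents that Donoho and Tanner found numerically.

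**Keywords.** $\ell_1$-minimization, compressed sensing, neighborly polytopes, conic intrinsic volumes, Mills' ratio

## 1. INTRODUCTION

This paper concerns two design problems, each posed at specific integers $(k,n,N)$. Throughout, $A$ is an $n\times N$ matrix with iid standard Normal entries.

**1.1. Compressed Sensing Matrices.** A fixed vector $v_0\in\mathbb R^N$ has exactly $k$ nonzero entries. We observe $Av_0$ and solve
$$\min\|v\|_1\quad\text{subject to}\quad Av=Av_0. \tag{1.1}$$
What is the least $n$ for which $v_0$ is the unique solution with probability at least $1-\epsilon$?

**1.2. Error-Correcting Codes and Neighborly Polytopes.** One may ask instead that a single $A$ recover all vectors with at most $k$ nonzeros. Such a matrix is the checksum matrix of a real code in which linear programming corrects any $k$ errors. Its columns and their negatives span a centrally neighborly polytope. The usual way to show that a random $A$ works is to make the expected number of bad signed supports small. What is the least $n$ at which this expectation is at most $\epsilon$?

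There are $2^k\binom Nk$ signed supports, so the second question involves extremely small probabilities.

**1.3. Counting Faces.** Let $Q$ be the simplex $T=\operatorname{conv}\{e_1,\dots,e_N\}$ or the cross-polytope $C=\operatorname{conv}\{\pm e_1,\dots,\pm e_N\}$. Put $\kappa=1$ for $T$ and $\kappa=2$ for $C$. For $k<N$, the number of faces of dimension $k-1$ is $f_{k-1}(Q)=\kappa^k\binom Nk$. For $1\le k\le n<N$, define the *face deficit* and the *fractional face deficit* by
$$\Delta(n)=f_{k-1}(Q)-\mathbb E f_{k-1}(AQ),\qquad p(n)=\frac{\Delta(n)}{f_{k-1}(Q)}.$$
We index faces by their number of vertices, which is the sparsity; in [8] they are indexed by dimension.

For $Q=C$, $p(n)$ is the failure probability of Section 1.1, and $\Delta(n)$ is the expectation of Section 1.2; see [7, 8]. For $Q=T$, the corresponding problem is to recover a nonnegative vector whose sum is known.

Donoho and Tanner [8, Theorems 2.1 and 2.2] considered triples for which $k/n$ lies a fraction $\theta$ below a threshold curve $\rho_S(n/N)$ or $\rho_W(n/N)$. They bounded the two deficits, respectively, by constant multiples of
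$$N^2(N+2)^3e^{-n\theta\Omega_S}\qquad\text{and}\qquad N^3(N+2)^3e^{-n\theta^2\Omega_W}. \tag{1.2}$$
Their simplified versions are conditional on the numerical findings $\Omega_S\ge1/2$ and $\Omega_W\ge1/4$.

We replace (1.2) by an upper and a lower bound. The two bounds are values of one explicit function, taken at $n-3$ and at $n+4$. They hold on both sides of the thresholds and contain no unspecified constants.

**1.4. The Paper.** Section 2 states the main results. Section 3 answers the two questions and discusses earlier work. Section 4 contains the main idea: each ratio of consecutive terms in the angle-sum formula for $p(n)$ is a ratio of two means, and these means interlace with the saddle points of the asymptotic theory. Sections 5 and 6 turn this into Normal tail bounds. Section 7 proves the simplified bounds. The Appendix collects facts about Mills' ratio.

## 2. MAIN RESULTS

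**2.1. The Exponents.** Let $\varphi$ and $\Phi$ be the standard Normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put
$$M(y)=\frac{\bar\Phi(y)}{\varphi(y)},\qquad G(x)=1-\kappa\bar\Phi(x),\qquad D(x)=\frac{G(x)}{G'(x)}.$$
The variable $x$ ranges over $\mathcal X=\mathbb R$ for $T$, and over $\mathcal X=(0,\infty)$ for $C$. Let $H(u)=-u\log u-(1-u)\log(1-u)$. In variational form, the exponents of [5, 6, 7, 8] are
$$\begin{aligned}
\Psi_{net}(\delta,\rho)={}&H(\delta)+\delta H(\rho)+\delta\log\kappa
+\delta\min_{y\in\mathbb R}\Big[\frac{\rho y^2}2+(1-\rho)\log\frac{M(y)}{\sqrt{2\pi}}\Big]\\
&-\inf_{x\in\mathcal X}\Big[\frac{\delta x^2}2-(1-\delta)\log G(x)\Big],\\
\Psi_{face}(\delta,\rho)={}&H(\delta\rho)+\delta\rho\log\kappa .
\end{aligned} \tag{2.1}$$
The strong threshold $\rho_S(\delta)$ is the smallest zero of $\Psi_{net}(\delta,\cdot)$. The weak threshold $\rho_W(\delta)$ is the maximizer of $(\Psi_{net}-\Psi_{face})(\delta,\cdot)$.

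Fix $k<N$. For real $t\in[k,N]$, set
$$I(t)=N\,(\Psi_{face}-\Psi_{net})(t/N,\,k/t).$$
The optimizers $x=x(t)\ge0$ and $y=y(t)\ge0$ in (2.1) are the solutions of
$$xD(x)=\frac{N-t}{t},\qquad yM(y)=\frac{t-k}{t}. \tag{2.2}$$
Lemma 5.1 shows that, for $k<t<N$,
$$I(t)=(t-k)\log\frac yx-\frac k2(y^2-x^2)-(N-k)\log\frac{(N-k)G(x)}{N-t}. \tag{2.3}$$
It also shows that $I$ is strictly convex and nonnegative. Its only zero $t_0$ is the point on the weak threshold curve, $k/t_0=\rho_W(t_0/N)$. Define the nondecreasing function
$$r(t)=\begin{cases}-\infty,&t\le k,\\ \operatorname{sign}(t-t_0)\sqrt{2I(t)},&k<t<N,\\ +\infty,&t\ge N.\end{cases}$$

**2.2. Absolute and Relative Agreement of Face Numbers.**

**Theorem 2.1** (Two-Sided Bounds for the Face Deficit). *Let $Q=T$ or $Q=C$, and let $A$ have iid standard Normal entries. For all integers $1\le k\le n<N$,*
$$\bar\Phi\big(r(n+4)\big)\ \le\ \frac{f_{k-1}(Q)-\mathbb Ef_{k-1}(AQ)}{f_{k-1}(Q)}\ \le\ \bar\Phi\big(r(n-3)\big). \tag{2.4}$$

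Multiplying by $\kappa^k\binom Nk$ gives the corresponding bounds on $\Delta(n)$. The upper bound is trivial when $n\le k+3$, and the lower bound is trivial when $n\ge N-4$. We do not claim that the shifts $3$ and $4$ are the smallest possible.

**2.3. Simplified Forms.** The rate exponents in (1.2) are
$$\Omega_S(\delta)=\rho_S\inf_{0<\rho\le\rho_S}\frac{\partial_\rho\Psi_{net}}{\delta},\qquad
\Omega_W(\delta)=\frac{\rho_W^2}{2}\inf_{0<\rho\le\rho_W}\frac{\partial_\rho^2(\Psi_{face}-\Psi_{net})}{\delta}.$$

**Theorem 2.2** (Bounds without Polynomial Factors). *Let $Q$ and $A$ be as in Theorem 2.1. For every $\delta\in(0,1)$ we have $\Omega_S(\delta)\ge1/2$ and $\Omega_W(\delta)\ge1/4$. Moreover, let $1\le k<n<N$, $\delta=n/N$ and $\theta\in(0,1)$.*

*(a) If $k/n\le(1-\theta)\rho_S(\delta)$, then*
$$\Delta(n)\le\min\big\{e^{-n\theta\Omega_S(\delta)},\ (1-\theta)^{n/2}\big\}.$$

*(b) If $k/n\le(1-\theta)\rho_W(\delta)$, then*
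$$p(n)\le\min\big\{e^{-n\theta^2\Omega_W(\delta)},\ \big((1-\theta)e^\theta\big)^{n/2}\big\}.$$

The first assertion proves Findings 2.1 and 2.2 of [8]. The second entry of each minimum is smaller than the factor $e^{-n\theta/2}$, respectively $e^{-n\theta^2/4}$, used there. Section 7.3 shows that its exponential rate is the best one that does not depend on $\delta$.

## 3. COROLLARIES AND APPLICATIONS

**3.1. A Sampling Theorem with Bounded Remainder.** Set $p(N)=\Delta(N)=0$. Let $n_W(\epsilon)$ be the least $n\in\{k,\dots,N\}$ with $p(n)\le\epsilon$, and let $n_S(\epsilon)$ be the least with $\Delta(n)\le\epsilon$. Put
$$t(\epsilon)=\inf\{t:\bar\Phi(r(t))\le\epsilon\}\in[k,N].$$

**Corollary 3.1.** *For $Q=T$ or $C$, all integers $1\le k<N$, and all $\epsilon\in(0,1)$,*
$$|n_W(\epsilon)-t(\epsilon)|\le4,\qquad \big|n_S(\epsilon)-t\big(\epsilon/f_{k-1}(Q)\big)\big|\le4 .$$

*Proof.* By (2.4), $p(n)\le\epsilon$ if $n-3>t(\epsilon)$, and $p(n)>\epsilon$ if $n+4<t(\epsilon)$. This gives the first inequality. The second follows from $n_S(\epsilon)=n_W(\epsilon/f_{k-1}(Q))$. $\square$

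In particular, the 50% point $n_W(1/2)$ is always within four measurements of the asymptotic curve. For an illustration, take $Q=C$, $N=10^4$, $k=1208$ and $\epsilon=10^{-3}$. Table 1 of [8] lists $n=4299$ as sufficient, whereas $t(\epsilon)$ is roughly $3870$.

If $n\ge t(\epsilon/f_{k-1}(Q))+4$, Markov's inequality shows that all faces with $k$ vertices survive with probability at least $1-\epsilon$. This supplies the codes and polytopes of Section 1.2. Our lower bound on $n_S$ concerns the *expected* number of lost faces. It does not assert that a face is lost with high probability at smaller $n$.

**3.2. The True Polynomial Factors.**

**Corollary 3.2.** *Let $(\delta,\rho)=(n/N,k/n)$ stay in a compact subset of $\{0<\delta<1,\ 0<\rho<\rho_W(\delta)\}$. For large $N$, and up to factors bounded above and below in terms of that subset,*
$$\Delta(n)\asymp N^{-1}e^{N\Psi_{net}(\delta,\rho)},\qquad p(n)\asymp N^{-1/2}e^{N(\Psi_{net}-\Psi_{face})(\delta,\rho)}.$$

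*Proof.* On $[n-3,n+4]$ the derivative $I'=\log(y/x)$ of Lemma 5.1 is bounded, and $r\asymp\sqrt N$. So both sides of (2.4) are of order $N^{-1/2}e^{-I(n)}$. Stirling's formula gives $f_{k-1}(Q)\asymp N^{-1/2}e^{N\Psi_{face}}$. $\square$

**3.3. Comparison to Other Approaches.** The exact angle-sum formula for $p(n)$ is due to Affentranger and Schneider [1]; see also [3, 4, 16]. Its exponential order was studied by Vershik and Sporyshev [17], and by Donoho and Tanner [5, 6, 7]. Stojnic [15] determined the large-deviation rates of both tails in the proportional limit. The exponent $I$ is therefore known. What Theorem 2.1 adds is that $I$ determines $p(n)$, up to a bounded shift of $n$, at every triple.

Amelunxen, Lotz, McCoy and Tropp [2] and McCoy and Tropp [13] proved tail bounds, free of polynomial factors, for arbitrary convex cones. For fixed $\epsilon$ and proportional dimensions, these locate $n_W(\epsilon)$ to within $O(\sqrt N)$. Goldstein, Nourdin and Peccati [10] proved a central limit theorem with an additive error bound, and Kabluchko [11] gives further central limit theorems. Such approximations do not reach the level $p(n)\approx1/f_{k-1}(Q)$ needed for the face deficit.

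Fu and Wang [9] proved that the intrinsic volumes of every closed convex cone are log-concave, so that consecutive ratios decrease. For the cones considered here, Proposition 4.1 locates each of these ratios. We do not use their theorem.

The form of (2.4) is modeled on the inequalities of Zubkov and Serov [19] for the binomial law. The crossing argument in the Appendix is classical [12, 18]. Lemma 7.1 is a routine Chernoff bound in the manner of [13, 15].

## 4. ANALYSIS OF THE ANGLE SUMS

We use the notation
$$M_i(y)=\int_0^\infty u^ie^{-yu-u^2/2}\,du,\qquad \mu=M_1/M_0 .$$
Thus $M_0=M$, and $\mu(y)$ is the mean of the density $g_y(u)=e^{-yu-u^2/2}/M(y)$ on $[0,\infty)$. By Lemma 8.2, the equations (2.2) are equivalent to
$$D'(x)=N/t,\qquad M_1(y)=k/t, \tag{4.1}$$
and the second of these is equivalent to $ky=(t-k)\mu(y)$. Hence $x(t)$ decreases to $x(N)=0$, and $y(t)$ increases from $y(k)=0$. Write $m=N-k$.

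**4.1. Known Formulas.** Fix the face $\Gamma=\operatorname{conv}\{e_1,\dots,e_k\}$, and let $K$ be the tangent cone of $Q$ at $\Gamma$. For $k\le\ell\le N+1$, put
$$w_\ell=\sum_{\Gamma'\supseteq\Gamma,\ \dim\Gamma'=\ell-1}\beta(\Gamma,\Gamma')\,\gamma(\Gamma',Q).$$
Here $\beta$ and $\gamma$ are internal and external angles, and $Q$ itself counts as a face. For the simplex, $w_{N+1}=0$.

The number $w_\ell$ is the conic intrinsic volume of $K$ of order $\ell-1$, so $\sum_\ell w_\ell=1$. Let $L$ be a random variable with $\mathbb P(L=\ell)=w_\ell$. By [1, 3],
$$p(n)=2(w_{n+2}+w_{n+4}+\cdots).$$
The interlacing property of half-tails [2, Proposition 5.9] then gives
$$\mathbb P(L\ge n+2)\le p(n)\le\mathbb P(L\ge n+1). \tag{4.2}$$

For $k\le\ell\le N$ and $j=\ell-k$, define
$$a_\ell=\int_{\mathcal X}e^{-\ell x^2/2}G(x)^{N-\ell}dx,\qquad
b_j=\int_{\mathbb R_+^j}\exp\Big(-\frac{|u|^2}2-\frac{S^2}{2k}\Big)du,$$
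where $S=u_1+\dots+u_j$ and $b_0=1$.

There are $\kappa^j\binom mj$ faces of dimension $\ell-1$ containing $\Gamma$. Each has external angle $\sqrt{\ell/2\pi}\,a_\ell$; see [4, 7]. Each has internal angle $\sqrt{\ell/k}\,(2\pi)^{-j/2}b_j$ at $\Gamma$. Indeed, modulo its lineality space, the relevant cone is the image of $\mathbb R_+^j$ under $u\mapsto(-S/k,\dots,-S/k,u)$, a map with Jacobian $\sqrt{\ell/k}$. Therefore
$$w_\ell=\binom mj\Big(\frac{\kappa}{\sqrt{2\pi}}\Big)^j\frac{\ell}{\sqrt{2\pi k}}\,a_\ell\, b_j. \tag{4.3}$$

**4.2. Consecutive Ratios.**

**Proposition 4.1.** *For $Q=T$ and $Q=C$,*
$$\frac{w_{\ell+1}}{w_\ell}\ge\frac{x(\ell)}{y(\ell+1)}\quad(k\le\ell<N),\qquad
\frac{w_{\ell+1}}{w_\ell}\le\frac{x(\ell-1)}{y(\ell)}\quad(k<\ell\le N).$$

**Proof.** Normalize the integrands of $a_\ell$ and $b_j$ to probability densities. Let $\bar x_\ell$ be the mean of $x$ under the first. Let $\bar y_\ell$ be the mean of $S/k$ under the second, where $j=\ell-k$.

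*Step 1: an identity.* Since $G'=\kappa\varphi$, integration by parts gives, for $\ell<N$,
$$\ell\bar x_\ell=(N-\ell)\,\mathbb E\frac1{D(x)}=(N-\ell)\frac{\kappa}{\sqrt{2\pi}}\frac{a_{\ell+1}}{a_\ell}. \tag{4.4}$$
Integrating the $u_1$-derivative of the integrand of $b_j$ gives, for $j\ge1$,
$$\frac{b_{j-1}}{b_j}=\mathbb Eu_1+\bar y_\ell=\frac\ell j\,\bar y_\ell . \tag{4.5}$$
Substitution in (4.3) yields
$$\frac{w_{\ell+1}}{w_\ell}=\frac{\bar x_\ell}{\bar y_{\ell+1}}\qquad(k\le\ell<N). \tag{4.6}$$

*Step 2: bounds on $\bar x_\ell$.* The function $1/D$ is convex by Lemma 8.2. Jensen's inequality in (4.4) gives $\bar x_\ell D(\bar x_\ell)\ge(N-\ell)/\ell$. So $\bar x_\ell\ge x(\ell)$ for $\ell<N$.

For $k<\ell\le N$, the function $D(x)e^{-\ell x^2/2}G(x)^{N-\ell}$ vanishes at both ends of $\mathcal X$. Integrating its derivative, and using $D'=1+xD$, we get
$$\mathbb ED'(x)=\frac N{\ell-1}.$$
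Since $D'$ is convex and increasing, $\bar x_\ell\le x(\ell-1)$.

*Step 3: $\bar y_\ell\le y(\ell)$ for $k<\ell\le N$.* Let $g$ be the marginal density of $u_1$. Choose $y_*\in\mathbb R$ with
$$\mu(y_*)=\mathbb Eu_1=k\bar y_\ell/j.$$
Marginals of log-concave functions are log-concave, so $g(u)e^{u^2/2}$ is log-concave. Thus Lemma 8.1 applies to $g$ and $g_{y_*}$. With (4.5) it gives
$$\mu(y_*)+\bar y_\ell=\frac{b_{j-1}}{b_j}=g(0)\le g_{y_*}(0)=\mu(y_*)+y_* .$$
Hence $\bar y_\ell\le y_*$, and $k\bar y_\ell=j\mu(y_*)\le j\mu(\bar y_\ell)$. The increasing function $ky-j\mu(y)$ vanishes at $y(\ell)$, so $\bar y_\ell\le y(\ell)$.

It also follows that $\mu(y_*)\le ky(\ell)/j=\mu(y(\ell))$, that is,
$$y_*\ge y(\ell). \tag{4.7}$$

*Step 4: $\bar y_\ell\ge y(\ell-1)$ for $k<\ell\le N$.* For $j=1$ this holds because $y(k)=0$. Let $j\ge2$, and let $c_j$ be the $j$-fold convolution of $e^{-u^2/2}1_{u\ge0}$. It is log-concave, and
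$$c_j(s)\ \propto\ s^{j-1}\int e^{-s^2|v|^2/2}\,dv,$$
where the integral is over the unit simplex $\{v\ge0,\ \sum v_i=1\}$. So $Y=c_j'/c_j$ satisfies
$$sY(s)=j-1-j\,\mathbb E[u_1^2\mid S=s].$$

Given $S=s$, the variable $u_1$ has mean $s/j$ and density proportional to $e^{-u^2/2}c_{j-1}(s-u)$. Choose $z$ with $\mu(z)=s/j$. By Lemma 8.1,
$$\mathbb E[u_1^2\mid S=s]\le M_2(z)/M(z)=1-zs/j.$$
Thus $Y(s)\ge z-1/s$. The function $1/\mu$ is increasing and 1-Lipschitz by Lemma 8.2. Therefore $1/\mu(Y(s))\ge j/s-1/s$, or
$$s\ge(j-1)\,\mu(Y(s)).$$

The density of $S$ is proportional to $c_j(s)e^{-s^2/2k}$, which vanishes at $0$ and at $\infty$. Integration by parts gives $\mathbb EY(S)=\mathbb ES/k=\bar y_\ell$. Since $\mu$ is convex, taking expectations gives $k\bar y_\ell\ge(j-1)\mu(\bar y_\ell)$. This says that $\bar y_\ell\ge y(\ell-1)$.

By (4.6), Steps 2–4 prove the proposition for $\ell<N$.

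*Step 5: $\ell=N$.* Only $Q=C$ needs proof. Here $w_{N+1}$ is the Gaussian measure of
$$K=\Big\{h:\sum_{i\le k}h_i+\sum_{i>k}|h_i|\le0\Big\}.$$
Hence
$$w_{N+1}=\Big(\frac2{\sqrt{2\pi}}\Big)^m\frac1{\sqrt{2\pi k}}\int_{\mathbb R_+^m}\int_0^\infty e^{-|u|^2/2-(S+v)^2/2k}\,dv\,du .$$
Take $u_1+v$ as a new first coordinate, and note that $D(u)=e^{u^2/2}\int_0^ue^{-v^2/2}dv$. The double integral becomes $b_m\,\mathbb ED(u_1)$. Since $\bar x_N=1/(Na_N)$, we obtain
$$w_{N+1}/w_N=\bar x_N\,\mathbb ED(u_1).$$
The function $D$ is convex, and Fubini's theorem gives $\int Dg_y=1/y$ for $y>0$. By Lemma 8.1 and (4.7),
$$\mathbb ED(u_1)\le1/y_*\le1/y(N).$$
Together with $\bar x_N\le x(N-1)$, this completes the proof. $\square$

## 5. ANALYSIS OF THE EXPONENT

**Lemma 5.1.** *On $(k,N)$, formula (2.3) holds and $I'=\log(y/x)$. The function $I$ is strictly convex and nonnegative. It vanishes exactly at the point $t_0$ where $x=y$, and $k/t_0=\rho_W(t_0/N)$.*

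**Proof.** Both optimization problems in (2.1) are strictly convex, and their stationarity conditions are (2.2). With $j=t-k$,
$$-I(t)=mH(j/m)+\frac k2(y^2-x^2)+j\log\big(G'(x)M(y)\big)+(m-j)\log G(x).$$
By (2.2),
$$\frac{(m-j)M(y)}{jD(x)}=\frac xy.$$
Substituting this gives (2.3). The displayed expression for $-I$ is stationary in $x$ and $y$, so it may be differentiated with these held fixed. This gives $I'=\log(y/x)$, which increases strictly from $-\infty$ to $\infty$.

Since $M=(1-G)/G'$, we have $G=D/(D+M)$. At $t_0$, (2.2) therefore gives $G(x)=(N-t_0)/m$. Hence $I(t_0)=0$ by (2.3).

The argument applies to real $k$ as well. So $\Psi_{net}-\Psi_{face}\le0$, with equality exactly when $x=y$. For each $\delta$ this happens at the single value $\rho=M_1(x)$, which is therefore $\rho_W(\delta)$. $\square$

**Lemma 5.2.** *On $(k,N)$:*

*(i) $y'/y\ge1/(2(t-k))$ and $-x'/x\ge1/(2(N-t))$. In particular, $I''$ is at least each of these two lower bounds.*

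*(ii) $(t-k)^{3/2}I''(t)$ is nondecreasing, and $(N-t)^{3/2}I''(t)$ is nonincreasing.*

**Proof.** Put $V_y=y/y'$ and $V_x=-x/x'$. Both are positive, and $I''=1/V_y+1/V_x$. We prove (ii) for each summand separately.

*The summand $1/V_y$.* Let $j=t-k=ky/\mu(y)$ and $\nu(y)=-y\mu'(y)/\mu(y)$. Lemma 8.2 gives $0\le\nu\le y\mu\le1$. Hence
$$V_y=y\,\frac{dj}{dy}=j(1+\nu)\le2j .$$
Convexity of $\mu$ gives
$$y\nu'=\nu+\nu^2-y^2\mu''/\mu\le\nu(1+\nu).$$
Therefore
$$\frac{d\log V_y}{d\log j}=1+\frac{y\nu'}{(1+\nu)^2}\le1+\frac\nu{1+\nu}\le\frac32,$$
and $(t-k)^{3/2}/V_y$ is nondecreasing.

From $t=k/M_1(y)$ we also have $V_y=kyM_2/M_1^2$. This increases with $y$, because
$$(M_2/M_1^2)'=(2M_2^2-M_1M_3)/M_1^3\ge0.$$
So $(N-t)^{3/2}/V_y$ is nonincreasing.

*The summand $1/V_x$.* From $t=N/D'(x)$, $N-t=txD$ and $D''=D+xD'$, we get
$$\frac{V_x}t=1-\frac1{D'}+x^2,\qquad \frac{V_x}{N-t}=\frac1{D'}+\frac xD. \tag{5.1}$$
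The first expression increases with $x$, so $t/V_x$ increases with $t$. Since $(t-k)^{3/2}/t$ is also increasing, so is $(t-k)^{3/2}/V_x$.

For $x>0$ we have $D'\ge1$ and $D\ge x$. So the second expression in (5.1) is at most $2$, which completes (i).

It remains to show that this second expression is nonincreasing in $x$. For $C$, both $D'$ and $D/x$ increase, because $D$ is odd with nonnegative Taylor coefficients. For $T$, put $h=1/D$ and $\zeta=x+h=\mu(-x)$. Then $h'=-h\zeta$ and $\zeta'\ge0$, so
$$\Big(\frac1{D'}+\frac xD\Big)'=\Big(\frac h\zeta+xh\Big)'=-\frac{h\zeta'}{\zeta^2}-xh\zeta\le0 .$$
In both cases $(N-t)/V_x$ is nonincreasing in $t$, and hence so is $(N-t)^{3/2}/V_x$. $\square$

## 6. ANALYSIS OF THE FACE DEFICIT

**6.1. From Ratios to Normal Tails.** The next lemma uses only ratios of probabilities. No normalizing constant has to be estimated, and so no polynomial factor appears.

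**Lemma 6.1.** *Let $m\ge1$ be an integer. Let $J$ be smooth on $(0,m)$, with $J(\tau_0)=J'(\tau_0)=0$ for some $\tau_0\in(0,m)$. Assume that $\tau J''(\tau)\ge1/2$ and that $\tau^{3/2}J''(\tau)$ is nondecreasing. Put*
$$z(\tau)=\operatorname{sign}(\tau-\tau_0)\sqrt{2J(\tau)}.$$
*Let $X\le m$ be an integer-valued random variable such that*
$$\mathbb P(X=i)\ge\sqrt{\frac{i+1}i}\;e^{J'(i)}\,\mathbb P(X=i+1)\qquad(1\le i\le m-1). \tag{6.1}$$
*Then $\mathbb P(X\ge a+3)\le\bar\Phi(z(a))$ for all integers $1\le a<m$.*

**Proof.** The claim is trivial for $a>m-3$, so assume $m\ge4$. Define two probability vectors on $\{0,\dots,m-2\}$ by
$$\begin{aligned}
\pi_0&=\mathbb P(X\le3),& q_0&=\Phi(z(1)),\\
\pi_a&=\mathbb P(X=a+3),& q_a&=\Phi(z(a+1))-\Phi(z(a))\qquad(1\le a\le m-3),\\
\pi_{m-2}&=0,& q_{m-2}&=\bar\Phi(z(m-2)).
\end{aligned}$$
We shall prove that
$$\pi_{a-1}q_a\ge\pi_aq_{a-1}\qquad(1\le a\le m-3). \tag{6.2}$$
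Then $\pi_a/q_a$ is nonincreasing, so $\pi_a-q_a$ changes sign at most once, from positive to negative. It follows that $\sum_{b\ge a}\pi_b\le\sum_{b\ge a}q_b$, which is the claim.

Write $\eta=J'$.

*Step 1: two properties of $z'$.* The function $z$ is smooth, and $z'=|\eta|/\sqrt{2J}$ for $\tau\ne\tau_0$. Since
$$\frac{\eta(\tau)^2}2=\int_{\tau_0}^\tau\eta\eta'\ge\frac{J(\tau)}{2\max(\tau,\tau_0)},$$
we have
$$z'(\tau)\ge\big(2\max(\tau,\tau_0)\big)^{-1/2}. \tag{6.3}$$

We next show that
$$\tau^{3/4}z'(\tau)\ \text{ is nondecreasing.} \tag{6.4}$$
Put
$$\Theta=\tau^{3/2}\eta'+\tfrac34\tau^{1/2}\eta,\qquad \Lambda=2J\Theta-\tau^{3/2}\eta^2.$$
Differentiation gives
$$\big(\log(\tau^{3/4}z')\big)'=\frac{\Lambda}{2\tau^{3/2}J\eta},\qquad \Lambda'=2J\Theta',\qquad \Theta'\ge\tfrac34\tau^{-1/2}\big(\tau\eta'+\tfrac12\eta\big).$$
Wherever $\Theta>0$ we have $\Theta'\ge0$. This is clear if $\eta\ge0$. If $\eta<0$, it follows from $\tau\eta'>-\frac34\eta>-\frac12\eta$. So once $\Theta$ is positive, it stays positive and nondecreasing.

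Now $\Lambda(\tau_0)=0$ and $\Theta(\tau_0)>0$, so $\Lambda\ge0$ to the right of $\tau_0$. Let $\tau<\tau_0$. If $\Theta(\tau)\le0$, then $\Lambda(\tau)\le0$ by definition. If $\Theta(\tau)>0$, then $\Lambda'\ge0$ on $[\tau,\tau_0]$, and again $\Lambda(\tau)\le0$. Thus $\Lambda/\eta\ge0$, which proves (6.4).

*Step 2: (6.2) for $a\ge2$.* Put $R(\tau)=e^{J(\tau+1)-J(\tau)}$. The function $\eta(\tau)-\frac12\log\tau$ is nondecreasing, and the logarithm is concave. Hence, for real $s$ with $\tau+1\le s<m$,
$$R(\tau)\le e^{\eta(s)}\sqrt{\frac{\tau+1/2}s}. \tag{6.5}$$
With (6.1), this gives, for integers $i$ with $\tau+1\le i\le m-1$,
$$\mathbb P(X=i)\ge\sqrt{\frac{i+1}{\tau+1/2}}\;R(\tau)\,\mathbb P(X=i+1). \tag{6.6}$$

Let $f=\varphi(z)z'$. By (6.4),
$$f(\tau+1)\ge(1+1/\tau)^{-3/4}f(\tau)/R(\tau).$$
Let $2\le a\le m-3$ and $\tau\in[a-1,a]$. The bound $(1+u)^{3/2}\le1+\frac32u+\frac38u^2$ gives
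$$\Big(\tau+\frac12\Big)\Big(1+\frac1\tau\Big)^{3/2}\le\tau+2+\frac9{8\tau}+\frac3{16\tau^2}\le a+3 .$$
For the last inequality, the middle expression is at most $\tau+3$ when $\tau\ge2$. It is convex and below $5$ at $\tau=1$ and $\tau=2$, hence below $5$ on $[1,2]$.

Taking $i=a+2$ in (6.6), we conclude that $\pi_{a-1}f(\tau+1)\ge\pi_af(\tau)$. Integration over $[a-1,a]$ gives (6.2).

*Step 3: (6.2) for $a=1$.* Write $R=R(1)$. By (6.6) with $\tau=1$ and $i=3,2$,
$$\mathbb P(X=3)\ge\sqrt{8/3}\,R\,\pi_1,\qquad \mathbb P(X=2)\ge\sqrt{16/3}\,R^2\pi_1. \tag{6.7}$$

Suppose first that $\tau_0\le1$. Then $\eta(1)\ge0$, so (6.1) gives $\mathbb P(X=1)\ge\sqrt2\,\mathbb P(X=2)$. Hence $\pi_0\ge5.5R^2\pi_1$. By convexity, $J(1)\le\eta(1)\le\log R$, so $J\le2\log R$ on $[1,2]$. On that interval $z'\ge1/2$ by (6.3). Therefore
$$q_0/q_1\le2\sqrt{2\pi}\,R^2<5.5R^2,$$
as required.

Now suppose that $\tau_0>1$, so that $z(1)<0$. By (6.7) it suffices to prove
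$$q_0/q_1\le1.6R+2.3R^2. \tag{6.8}$$
Put $d=z(2)-z(1)$. If $\tau_0>2$, then (6.5) with $s=\tau_0$ gives $\tau_0\le3/(2R^2)$. So in all cases (6.3) gives
$$d\ge\min\{1/2,\ R/\sqrt3\}.$$
With $\lambda=1/M$, we have
$$\log\Big(1+\frac{q_1}{q_0}\Big)=\int_{z(1)}^{z(2)}\lambda(-u)\,du,\qquad \log R=\int_{z(1)}^{z(2)}u\,du .$$
There are three ranges.

- *$R\le2/3$.* Since $\lambda(v)\ge v$, we get $q_0/q_1\le R/(1-R)$. The concave function $(1-R)(1.6+2.3R)$ exceeds $1$ at $R=0$ and at $R=2/3$. This gives (6.8).

- *$2/3\le R\le5/6$.* Here $d\ge0.38$. The convex function $\lambda$ lies above its tangent at $0$, so $\lambda(v)\ge\sqrt{2/\pi}+2v/\pi$. Hence
$$\log(1+q_1/q_0)\ge0.38\sqrt{2/\pi}+(2/\pi)\log(6/5)>0.41>\log(3/2).$$
So $q_0/q_1<2$, while the right side of (6.8) exceeds $2.08$.

- *$R\ge5/6$.* Here $d\ge0.48$. Since $\lambda$ is increasing and $z(1)<0$,
$$1+q_1/q_0\ge\Phi(0.48)/\Phi(0)>1.36.$$
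So $q_0/q_1<2.8$, while the right side of (6.8) exceeds $2.9$.

This proves (6.2) and the lemma. $\square$

**6.2. Proof of Theorem 2.1.** *Upper bound.* Take $X=L-k-1\le m$ and $J(\tau)=I(k+\tau)$. Lemmas 5.1 and 5.2 give the hypotheses on $J$. By Proposition 4.1 and Lemma 5.2(i), for $1\le i\le m-1$,
$$\frac{\mathbb P(X=i+1)}{\mathbb P(X=i)}\le\frac{x(k+i)}{y(k+i+1)}\le\sqrt{\frac i{i+1}}\,\frac{x(k+i)}{y(k+i)}=\sqrt{\frac i{i+1}}\,e^{-J'(i)}.$$
If $n>k+3$, then (4.2) and Lemma 6.1 with $a=n-k-3$ give
$$p(n)\le\mathbb P(X\ge n-k)\le\bar\Phi(r(n-3)).$$
If $n\le k+3$, the upper bound in (2.4) equals $1$.

*Lower bound.* Take $X=N-L\le m$ and $J(\tau)=I(N-\tau)$, so that $z(\tau)=-r(N-\tau)$. The same results give the hypotheses on $J$ and, for $1\le i\le m-1$,
$$\frac{\mathbb P(X=i+1)}{\mathbb P(X=i)}\le\frac{y(N-i)}{x(N-i-1)}\le\sqrt{\frac i{i+1}}\,\frac{y(N-i)}{x(N-i)}=\sqrt{\frac i{i+1}}\,e^{-J'(i)}.$$
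If $n<N-4$, then (4.2) and Lemma 6.1 with $a=N-n-4$ give
$$1-p(n)\le\mathbb P(L\le n+1)=\mathbb P(X\ge N-n-1)\le\Phi(r(n+4)).$$
If $n\ge N-4$, the lower bound in (2.4) equals $0$. $\square$

## 7. ANALYSIS OF THE SIMPLIFIED FORMS

**7.1. A Chernoff Bound.** The following lemma lets us state Theorem 2.2 without a shift in $n$.

**Lemma 7.1.** *If $1\le k<n<N$ and $k/n\le\rho_W(n/N)$, then $p(n)\le e^{-I(n)}$ and $\Delta(n)\le e^{N\Psi_{net}(n/N,k/n)}$.*

**Proof.** Let $x=x(n)$, $y=y(n)$ and $s=y/x$. The hypothesis says that $M_1(y)\le M_1(x)$, so $s\ge1$.

Let $Z$ be standard Normal in $\mathbb R^N$, and let $K^\circ$ be the polar cone of $K$. The Steiner formula [13] states that $\operatorname{dist}^2(Z,K^\circ)$ is a chi-squared mixture with $L-1$ degrees of freedom. Thus
$$\mathbb Es^{L-1}=\mathbb E\exp\big(\tfrac12(1-s^{-2})\operatorname{dist}^2(Z,K^\circ)\big).$$
The cone $K^\circ$ contains every vector whose first $k$ entries equal $x$ and whose other entries are at most $x$ (in absolute value, for $C$). Hence
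$$\operatorname{dist}^2(Z,K^\circ)\le\sum_{i\le k}(Z_i-x)^2+\sum_{i>k}(\xi_i-x)_+^2,$$
where $\xi_i=Z_i$ for $T$ and $\xi_i=|Z_i|$ for $C$. In both cases $\xi_i$ has distribution function $G$.

Each of the first $k$ coordinates contributes the factor $se^{(y^2-x^2)/2}$ to the exponential moment. Each other coordinate contributes
$$G(x)+G'(x)\,sM(y)=G(x)\,\frac{N-k}{N-n}.$$
By (4.2), Markov's inequality and (2.3),
$$p(n)\le s^{-n}\,\mathbb Es^{L-1}\le e^{-I(n)}.$$
The second claim follows from $f_{k-1}(Q)\le e^{N\Psi_{face}}$. $\square$

**7.2. Proof of Theorem 2.2.** Let $y$ solve $M_1(y)=\rho$, so that $dy/d\rho=-1/M_2(y)$. Differentiating (2.1) gives
$$F(\rho):=\frac{\partial_\rho\Psi_{net}}\delta=\log\frac{1-\rho}{\rho\,\bar\Phi(y)}=\frac{y^2}2+\log\frac{\sqrt{2\pi}\,y}\rho, \tag{7.1}$$
and
$$F'(\rho)=-\frac1\rho-\frac1{1-\rho}-\frac1{M(y)M_2(y)}.$$
In particular $F$ is decreasing, which is Finding 5.1 of [8].

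*The weak bounds.* Since $MM_2\le2M_1^2=2\rho^2$,
$$\frac{\partial_\rho^2(\Psi_{face}-\Psi_{net})}\delta=\frac1{1-\rho}-\frac\delta{1-\delta\rho}+\frac1{MM_2}\ge\frac1{2\rho^2}. \tag{7.2}$$
This gives $\Omega_W\ge1/4$.

The function $\Psi_{face}-\Psi_{net}$ and its $\rho$-derivative vanish at $\rho_W$. For $\rho=k/n\le(1-\theta)\rho_W$, Taylor's formula therefore gives $I(n)\ge n\theta^2\Omega_W$. With (7.2) it also gives
$$\frac{I(n)}n\ge\int_\rho^{\rho_W}\frac{u-\rho}{2u^2}\,du\ge\frac{-\log(1-\theta)-\theta}2 .$$
Lemma 7.1 now proves (b).

*The strong bounds.* Put $\rho_*=M_1(0.8)=1-0.8M(0.8)$. Since $0.73<M(0.8)<0.735$, we have $0.412<\rho_*<0.416$.

For $\rho\le\rho_*$ we have $y\ge0.8$, so $\sqrt{2\pi}\,y/\rho>e^{3/2}$. Also $M_3=(y^2+3)M_1-1>0$, so $y^2>1/\rho-3$. By (7.1),
$$F(\rho)\ge\frac1{2\rho}\qquad(0<\rho\le\rho_*). \tag{7.3}$$

We next check that the infimum over $x$ in (2.1) is at most $H(\delta)$. If $\delta\le\kappa/2$, test it at the $x\ge0$ with $G(x)=1-\delta$, and use $\delta=\kappa\bar\Phi(x)\le e^{-x^2/2}$. Otherwise $Q=T$ and $\delta>1/2$, and $x=0$ gives $(1-\delta)\log2\le H(\delta)$. Consequently
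$$\frac{\Psi_{net}(\delta,\rho_*)}\delta\ge H(\rho_*)+0.32\rho_*+(1-\rho_*)\log\frac{M(0.8)}{\sqrt{2\pi}}>0.67+0.13-0.73>0 .$$

By (7.3), $\Psi_{net}(\delta,\cdot)$ increases from $-\infty$ on $(0,\rho_*]$. So $\rho_S<\rho_*$, and (7.3) gives $\Omega_S\ge1/2$. Also $\rho_S<\rho_W$, because $\Psi_{net}\le0$ on $(0,\rho_S]$ while $\Psi_{net}=\Psi_{face}>0$ at $\rho_W$.

For $\rho=k/n\le(1-\theta)\rho_S$, we get
$$N\Psi_{net}(\delta,\rho)=-n\int_\rho^{\rho_S}F\le\min\Big\{-n\theta\Omega_S,\ \frac n2\log(1-\theta)\Big\}.$$
Lemma 7.1 now proves (a). $\square$

**7.3. Sharpness of the Uniform Rates.** As $y\to\infty$, $M_i(y)\sim i!/y^{i+1}$. So as $\rho\to0$, we have $\rho F(\rho)\to1/2$. Likewise, $\rho^2$ times the left side of (7.2) tends to $1/2$, uniformly in $\delta$. Moreover, $\rho_S(\delta)<\rho_W(\delta)=M_1(x)\to0$ as $\delta\to0$.

Fix $\theta$ and $\delta$, and let $N\to\infty$ with $n/N\to\delta$ and $k/n\to(1-\theta)\rho_S(\delta)$. By Corollary 3.2,
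$$\Delta(n)^{1/n}\to\exp\Big(-\int_{(1-\theta)\rho_S}^{\rho_S}F\Big).$$
This limit tends to $(1-\theta)^{1/2}$ as $\delta\to0$. In the same way, with $\rho_W$ in place of $\rho_S$, the limit of $p(n)^{1/n}$ tends to $((1-\theta)e^\theta)^{1/2}$. So neither base in Theorem 2.2 can be replaced by a smaller one that is independent of $\delta$.

## 8. APPENDIX: MILLS' RATIO AND LOG-CONCAVE DENSITIES

The first lemma is the classical cut criterion [12, 18]. We include its short proof.

**Lemma 8.1.** *Let $g$ and $\tilde g>0$ be probability densities on $[0,\infty)$, continuous at $0$ and with the same finite mean. Suppose that $g/\tilde g$ is log-concave. Then $g(0)\le\tilde g(0)$, and $\int\psi g\le\int\psi\tilde g$ for every nonnegative convex $\psi$.*

**Proof.** Assume that $g$ and $\tilde g$ are not equal almost everywhere. Then $\{g>\tilde g\}$ is an interval, with endpoints $a<b$.

If $b=\infty$, then $\int(u-a)(g-\tilde g)>0$. If $a=0$ and $b<\infty$, then $\int(u-b)(g-\tilde g)<0$. Both contradict equality of the means. So $0<a<b<\infty$, and in particular $g(0)\le\tilde g(0)$.

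Let $\psi_0$ be the affine function that agrees with $\psi$ at $a$ and $b$. Then $(\psi-\psi_0)(g-\tilde g)\le0$ everywhere, and $\int\psi_0(g-\tilde g)=0$. This gives the second claim. $\square$

**Lemma 8.2.**

*(a) $M_i'=-M_{i+1}$, $M_1=1-yM$, $M_2=M-yM_1$ and $M_3=2M_1-yM_2$. In particular, $\mu=1/M-y$ and $y\mu\le1$.*

*(b) $M_iM_{i+2}\le2M_{i+1}^2$ for $i=0,1$.*

*(c) The function $1/M$ is increasing and convex. The function $\mu$ is a decreasing convex bijection from $\mathbb R$ onto $(0,\infty)$, and $0<(1/\mu)'\le1$.*

*(d) On $\mathcal X$, the function $D'=1+xD$ is strictly increasing and convex, and $1/D$ is convex.*

**Proof.** Part (a) follows by differentiation under the integral and integration by parts.

For (b), apply Lemma 8.1 with $\psi(u)=u^2$. Take $g$ proportional to $u^ie^{-yu-u^2/2}$, and take $\tilde g$ to be the exponential density with the same mean.

For (c), Sampford [14] proved that $\lambda=1/M$ satisfies $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. So $\mu=\lambda-y$ is decreasing and convex. Its range is $(0,\infty)$, because $\mu>\max(0,-y)$ and $y\mu\le1$. By (b),
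$$(1/\mu)'=MM_2/M_1^2-1\le1.$$

For (d), $G''=-xG'$ gives $D'=1+xD$. For $T$ we have $D(x)=M(-x)$ and $D'(x)=M_1(-x)$, so the claims follow from (a) and (c). For $C$,
$$D(x)=\sum_{i\ge0}\frac{x^{2i+1}}{1\cdot3\cdots(2i+1)},$$
so $D'$ is increasing and convex on $(0,\infty)$. In both cases $h=1/D$ satisfies
$$h''=h\,[(x+h)(x+2h)-1].$$
For $x>0$ the bracket increases with $h$. It is positive for $T$, and $h$ is larger for $C$ than for $T$. Hence $h''>0$ for $C$ as well. $\square$
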